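# Exact Convergence Radii of Nonparametric Posterior Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** General rate theorems state that the posterior distribution concentrates on a Hellinger ball of radius $r\varepsilon_n$ when $r$ is large enough. We determine the critical value of $r$ under the usual entropy and prior concentration conditions, together with the worst-case exponential decay of the posterior mass beyond it. Matching priors are constructed at every non-atomic true distribution. This gives the optimal form of the almost sure theorem of Xing (2008a), under weaker hypotheses, and the optimal constant in the covering-number form of the theorem of Ghosal, Ghosh and van der Vaart (2000).

*AMS Subject Classifications.* 62G07, 62G20, 62F15.

## 1. Introduction

Schwartz (1965) derived weak consistency of posterior distributions from Kullback–Leibler support of the prior. Barron, Schervish and Wasserman (1999) showed that Hellinger consistency also needs a restriction on the size of the model. Ghosal, Ghosh and van der Vaart (2000) and Shen and Wasserman (2001) made both requirements quantitative, and obtained concentration on Hellinger balls of radius $r\varepsilon_n$ for sufficiently large $r$. Walker (2004), Walker, Lijoi and Prünster (2007) and Ghosal and van der Vaart (2007b) measured the size of the model by sums of square roots of prior masses. Xing (2008a, Theorem 1) joined the two approaches through the Hausdorff $\alpha$-entropy, and stated an almost sure theorem with an explicit $r$. Explicit bounds under related hypotheses appear in Zhang (2006), Xing (2008b) and Birgé (2015), and other prior mass conditions in Kleijn and Zhao (2019); see also Ghosal and van der Vaart (2017, Chapter 8). To our knowledge, the smallest radius guaranteed by the entropy and prior concentration conditions has not been determined.

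We find this radius for every Hausdorff $\alpha$-entropy, and more generally for any continuous bound on the entropy that remains after a prescribed prior mass is discarded. Above the critical radius the outside posterior mass tends to zero almost surely, and we identify its worst-case exponent. Below it, there are priors satisfying all the hypotheses for which this mass tends to one along a subsequence. The order $\varepsilon_n$ therefore stays the same, and neither it nor the new constant can be improved in general. For $\alpha\ge1/3$ the critical radius is strictly smaller than the one in Xing (2008a). For $\alpha<1/3$ the radius stated there can be too small, and our theorem corrects it.

The upper bound builds on the restricted predictive densities of Walker (2004) and their fractional moments, used by Xing (2008a). Xing's proof applies the triangle inequality twice to separate such a density from the truth. We replace that step by a sharp inequality whose bound is linear in the mixing measure. Linearity also lets us treat independent observations that are not identically distributed. The lower bound uses densities that remove mass from a region where the sample happens to be sparse. Inside that region they oscillate, as in the counterexample of Barron et al. (1999).

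Section 2 states the results, Section 3 evaluates the radius in several cases, and Section 4 gives the proofs.

## 2. Notations and Theorems

Let $\mu$ be a $\sigma$-finite measure on a Polish space, $L_\mu$ the set of nonnegative integrable functions, and $\mathbb F\subset L_\mu$ the set of probability densities. Subsets of $\mathbb F$ are taken measurable, and $f(x)$ jointly measurable in $(f,x)$. Put
$$H(f,g)^2=\int(\sqrt f-\sqrt g)^2d\mu,\quad K(f,g)=\int f\log\frac fg\,d\mu,\quad V(f,g)=\int f\Big(\log\frac fg\Big)^2d\mu .$$
A *ball* of radius $\delta$ is a set $\{f:H(g,f)<\delta\}$ with $g\in L_\mu$. The observations $X_1,X_2,\dots$ are i.i.d. with density $f_0$, and $P$ and $E$ refer to their law. For a prior $\Pi$ write
$$R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)},\qquad \Pi_n(A)=\frac{\int_AR_n\,d\Pi}{\int_{\mathbb F}R_n\,d\Pi},\qquad A_\varepsilon=\{f:H(f_0,f)\ge\varepsilon\}.$$

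We first recall the theorem to be improved. For $0\le\alpha<1$, the Hausdorff $\alpha$-entropy of Xing and Ranneby (2008) is $J(\delta,\mathcal G,\alpha)=\log\inf\sum_j\Pi(B_j)^\alpha$. The infimum runs over countable coverings of $\mathcal G$ by subsets of balls of radius $\delta$. Let
$$H_*(f_0,f)^2=\int(\sqrt{f_0}-\sqrt f)^2\Big(\tfrac23\sqrt{f_0/f}+\tfrac13\Big)d\mu .$$
Theorem 1 of Xing (2008a) assumes, for constants $c_1,c_2>0$ and $c_3\ge0$, that
$$\begin{gathered}n\min(\bar\varepsilon_n^2,\tilde\varepsilon_n^2)\to\infty,\qquad\sum_ne^{-c_2n\tilde\varepsilon_n^2}<\infty,\qquad\sum_ne^{J(\bar\varepsilon_n,\mathcal G_n,\alpha)-c_1n\bar\varepsilon_n^2}<\infty,\\ \sum_ne^{(3+3c_2+c_3)n\tilde\varepsilon_n^2}\,\Pi(A_{\tilde\varepsilon_n}\setminus\mathcal G_n)<\infty,\qquad\Pi\big(H_*(f_0,f)\le\tilde\varepsilon_n\big)\ge e^{-c_3n\tilde\varepsilon_n^2}.\end{gathered}\tag{X}$$
It asserts that $\Pi_n(A_{r\varepsilon_n})\to0$ almost surely for $\varepsilon_n=\max(\bar\varepsilon_n,\tilde\varepsilon_n)$ and
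$$r>r_X:=2+\sqrt{2\{c_1+\alpha(3+2c_2+c_3)\}/(1-\alpha)}.$$

The critical radius is expressed through one function. Call $(s,y)$ *admissible* if $s,y>0$ and $s(1-e^{-y})\le y$. For $v,\ell\ge0$ define
$$\Psi(v,\ell)=1+\inf_{(s,y)\ \rm admissible}\frac{sv+y(\ell+e^s-1)}{s(1-e^{-y})}.\tag{2.1}$$
Let $h(x,p)=x\log(x/p)-x+p$ be the Kullback–Leibler divergence between Poisson laws with means $x$ and $p$.

**Lemma 1.** *The function $\Psi$ is continuous, nondecreasing in each variable, and satisfies*
$$2+v+\ell\le\Psi(v,\ell)\le2+v+\ell+2\sqrt{v+\ell}.\tag{2.2}$$
*For $v,\ell>0$,*
$$\Psi(v,\ell)=\max\{1+p+w:\ x,p>0,\ w\ge0,\ h(x,p)\le v,\ h(x,1)+w\le\ell\}.\tag{2.3}$$
*The maximum is attained at a point with $1<x<p$, $h(x,p)=v$ and $h(x,1)+w=\ell$.*

We measure the size of the model by coverings that may omit a small mass, a notion due to Posner, Rodemich and Rumsey (1967).

**Definition.** *Let $N(\delta,\mathcal G,\eta)$ be the least number of balls of radius $\delta$ whose union $U$ satisfies $\Pi(\mathcal G\setminus U)\le\eta$. A profile is a continuous nondecreasing function $u:[0,\infty)\to[0,\infty)$. Its radius at level $b>0$ is*
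$$\rho_u(b)=\max_{0\le t\le b}\sqrt{\Psi\big(u(t),\,b-t\big)}.$$

By Lemma 1, $\rho_u$ is continuous and nondecreasing, and $\rho_u\ge\sqrt2$.

**Theorem 1.** *Let $0<\tilde\varepsilon_n\le\varepsilon_n$ and $n\tilde\varepsilon_n^2\to\infty$. Let $u$ be a profile, $\kappa,c_0>0$, $c_3\ge0$, and $c>L:=\kappa+c_3$. Suppose that there are sets $\mathcal G_n\subset\mathbb F$ such that*

1. $\displaystyle\limsup_n\,(n\varepsilon_n^2)^{-1}\log N\big(\varepsilon_n,\mathcal G_n,e^{-tn\varepsilon_n^2}\big)\le u(t)$ *for every $t>0$;*
2. $\displaystyle\sum_ne^{cn\tilde\varepsilon_n^2}\,\Pi(A_{\varepsilon_n}\setminus\mathcal G_n)<\infty$;
3. $\Pi\big(K(f_0,f)\le\kappa\tilde\varepsilon_n^2,\ V(f_0,f)\le c_0\tilde\varepsilon_n^2\big)\ge e^{-c_3n\tilde\varepsilon_n^2}$ *for all large $n$.*

*Then $\Pi_n(A_{r\varepsilon_n})\to0$ almost surely for every $r>\rho_u(L)$. More precisely, if $L<b\le c$ and $r>\rho_u(b)$, then almost surely*
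$$\limsup_n\frac{\log\Pi_n(A_{r\varepsilon_n})}{n\tilde\varepsilon_n^2}\le-(b-L).\tag{2.4}$$

The Hausdorff $\alpha$-entropy corresponds to an affine profile.

**Corollary 1.** *Let $0\le\alpha<1$, $c_1>0$ and*
$$u(t)=(c_1+\alpha t)/(1-\alpha).\tag{2.5}$$
*Condition (1) holds if $J(\varepsilon_n,\mathcal G_n,\alpha)\le c_1n\varepsilon_n^2$ for all large $n$. Moreover,*
$$2+d\le\rho_u(L)^2\le2+d+2\sqrt d,\qquad d=\frac{c_1+\max(\alpha,1-\alpha)L}{1-\alpha}.\tag{2.6}$$
*Under (X), $\Pi_n(A_{r\varepsilon_n})\to0$ almost surely for every $r>\rho_u(3+c_3)$. If $\alpha\ge1/3$, then $\rho_u(3+c_3)<r_X$.*

*Proof.* Put $T=n\varepsilon_n^2$ and take a covering with $\sum\Pi(B_j)^\alpha\le S:=2e^{c_1T}$. Define $z$ by $Sz^{1-\alpha}=e^{-tT}$. The sets with $\Pi(B_j)\le z$ have total mass at most $e^{-tT}$. The others number at most $Sz^{-\alpha}=(Se^{\alpha tT})^{1/(1-\alpha)}$. This proves (1), and (2.6) follows from (2.2).

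Suppose $H_*(f_0,f)<\infty$, and let $Z=\log(f_0/f)(X_1)$. Expanding the square gives
$$3H_*(f_0,f)^2=2E(e^{Z/2}-1)\ge E(2e^{Z/2}-3+e^{-Z}).$$
The middle expression is at least $EZ$. The function $2e^{z/2}-3+e^{-z}$ vanishes with its derivative at zero and has second derivative at least $1/2$, so it is at least $z^2/4$. Hence $K\le3H_*^2$ and $V\le12H_*^2$. Thus (X) implies (1)–(3) with $\kappa=3$, $c_0=12$ and $c=3+3c_2+c_3$.

Finally, if $\alpha\ge1/3$, then $\max(\alpha,1-\alpha)\le2\alpha$, so $\rho_u(L)<2+\sqrt d\le r_X$. ∎

The same radius is valid in probability for triangular arrays.

**Theorem 2.** *For each $n$, let the observations be independent with densities $f_{0,1},\dots,f_{0,n}$, and let $\Pi$ be a prior on vectors $f=(f_1,\dots,f_n)$ of densities. All these objects may depend on $n$. Replace $H^2$, $K$ and $V$ by their averages over the $n$ coordinates, and centre balls at points of $L_\mu^n$. Assume the hypotheses of Theorem 1, except that the terms of the series in (2) need only tend to zero.*

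*Then $\Pi_n(A_{r\varepsilon_n})\to0$ in probability for every $r>\rho_u(L)$. If $L<b\le c$, $r>\rho_u(b)$ and $\eta>0$, then $\Pi_n(A_{r\varepsilon_n})\le e^{-(b-L-\eta)n\tilde\varepsilon_n^2}$ with probability tending to one.*

We return to i.i.d. observations and show that the radius and the exponent are both optimal. In the next theorem $\tilde\varepsilon_n=\varepsilon_n$ and $\Pi(\mathcal G_n)=1$, so (2) holds for every $c$.

**Theorem 3.** *Let $f_0$ be the density of a non-atomic distribution. Let $\kappa,c_0,c_3>0$ and $b\ge L=\kappa+c_3$. Let $u$ be a profile with $u(0)>0$, and let $0<r<\rho_u(b)$. Write*
$$\Omega_n=e^{(b-L)n\varepsilon_n^2}\,\frac{\Pi_n(A_{r\varepsilon_n})}{1-\Pi_n(A_{r\varepsilon_n})}.$$

*(a) For every sequence $\varepsilon_n\to0$ with $n\varepsilon_n^2\to\infty$, there are priors depending on $n$ which satisfy (1)–(3) and for which $\Omega_n\to\infty$ in probability.*

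*(b) Let $u$ be concave and $0<\gamma<1/2$. There are a single prior and a nonincreasing sequence $\varepsilon_n\asymp n^{-\gamma}$, with $n\varepsilon_n^2$ nondecreasing, which satisfy (1)–(3) and for which $\Omega_n\to\infty$ almost surely along a deterministic subsequence.*

*(c) If $u$ is given by (2.5), these priors can be chosen with $\limsup J(\varepsilon_n,\mathcal G_n,\alpha)/(n\varepsilon_n^2)<c_1$. If also $\kappa=3$, the prior in (b) satisfies (X) with $\bar\varepsilon_n=\tilde\varepsilon_n=\varepsilon_n$, for every $c_2>0$.*

For $b=L$, the statement $\Omega_n\to\infty$ means that $\Pi_n(A_{r\varepsilon_n})\to1$. Hence, for all $\alpha\in[0,1)$ and $c_1,c_2,c_3>0$, the critical radius under (X) is exactly
$$\max_{0\le t\le3+c_3}\ \Psi\Big(\frac{c_1+\alpha t}{1-\alpha},\ 3+c_3-t\Big)^{1/2}.$$

*Remark.* In (b), the sequence $\varepsilon_n$ is constructed together with the prior. We do not claim that the constant remains optimal if one both fixes the prior and prescribes $\varepsilon_n=n^{-\gamma}$ exactly.

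## 3. Illustrations

*3.1. Metric entropy.* Consider Theorem 2.1 of Ghosal et al. (2000) with Hellinger covering numbers. The sieve is covered by $e^{n\varepsilon_n^2}$ balls of radius $\varepsilon_n$, its complement has mass at most $e^{-(C+4)n\varepsilon_n^2}$, and $\Pi(K\le\varepsilon_n^2,V\le\varepsilon_n^2)\ge e^{-Cn\varepsilon_n^2}$. Here $u\equiv1$ and $L=1+C$. By Theorems 2 and 3, the infimum of the valid multipliers of $\varepsilon_n$ is $\Psi(1,1+C)^{1/2}$. For $C=1$, the maximizer in (2.3) is $x\approx3.591$, $p\approx6.975$, $w=0$, and the critical multiplier is approximately $2.824$.

*3.2. Square root summability.* Let $\alpha=1/2$ and $2c_1\le L$. Then
$$\rho_u(L)^2=1+\big(1+\sqrt{2c_1+L}\big)^2.$$
The upper bound is (2.6). For the lower bound take $x=1+\sqrt{2c_1+L}$, $p=x^2$ and $w=0$. Then $h(x,p)+h(x,1)=2c_1+L$ and $h(x,1)\le(x-1)^2/2\le L$, so (2.3) applies at $t=L-h(x,1)$. Under (X) with $c_1=c_3=1$, the critical radius is approximately $3.592$, whereas $r_X=2+\sqrt{12+4c_2}>5.46$.

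*3.3. Small values of $\alpha$.* Fix $\alpha<1/3$, $c_1$ and $c_2$. As $c_3\to\infty$ we have $r_X^2/c_3\to2\alpha/(1-\alpha)<1$, while $\rho_u(3+c_3)^2>c_3$. By Theorem 3, the radius $r_X$ is therefore invalid for large $c_3$. For example, $\alpha=0$, $c_1=1/2$ and $c_3=4$ give $r_X=3$ and $\rho_u(7)^2\ge9.5$. The proof in Xing (2008a) iterates Hölder's inequality $m$ times with $2^m<2\alpha/(1-\alpha)$, and no such $m\ge0$ exists in this range. Only the constant is affected, and Corollary 1 supplies the correct one.

*3.4. Bernstein polynomial priors.* Let the order $k$ of a Bernstein density have prior probability at most $k^{-ak}$, where $a>0$. Suppose that (3) holds with constant $L$ at $\delta_n=(\log n/n)^{1/3}$, the concentration rate in Ghosal (2001).

Densities of order $k$ are mixtures of $k$ fixed densities. The Hellinger distance between two of them is at most the Euclidean distance between the square roots of their weights. They can therefore be covered by $(C/\delta)^k$ balls of radius $\delta\le1$.

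Take $\varepsilon_n=\tilde\varepsilon_n=\theta\delta_n$, which replaces $L$ by $L/\theta^2$, and take $\mathcal G_n=\mathbb F$. For $t,\eta>0$ let $k_n=\lceil(3+\eta)tn\varepsilon_n^2/(a\log n)\rceil$. Since $\log k_n\sim\frac13\log n$, the orders above $k_n$ eventually have mass at most $e^{-tn\varepsilon_n^2}$. The remaining orders have entropy at most $(\frac13+o(1))k_n\log n$. Thus (1) holds with $u(t)=t/a$. Letting $\theta\downarrow0$ and using (2.2), we obtain
$$\Pi_n(A_{r\delta_n})\to0\quad\text{almost surely whenever}\quad r^2>L\max(1,1/a).$$
For $a\ge1$, which includes the prior of Walker et al. (2007), the entropy contributes nothing even to the constant.

## 4. Lemmas and Proofs

We use Ville's inequality: a nonnegative supermartingale with constant initial value $M_0$ satisfies $P(\sup_nM_n>z)\le M_0/z$. In particular, this applies to $\int_BR_n\,d\Pi$, whose initial value is $\Pi(B)$.

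*Proof of Lemma 1.* The function $\Psi$ is an infimum of affine functions with nonnegative coefficients. It is therefore nondecreasing and upper semicontinuous, and $\Psi(\theta v,\theta\ell)\ge\theta\Psi(v,\ell)$ for $0<\theta<1$. This inequality and monotonicity give lower semicontinuity.

In the fraction in (2.1), the coefficients of $v$ and $\ell$ and the constant term are all at least one. This gives the lower bound in (2.2). For the upper bound take $s=y=\log(1+\sqrt{v+\ell})$, or let $s=y\downarrow0$ if $v+\ell=0$.

For every real $z$ we have $h(x,p)\ge zx-p(e^z-1)$. A feasible point in (2.3) thus satisfies
$$v\ge-yx+p(1-e^{-y}),\qquad\ell+e^s-1\ge sx+w.$$
For admissible $(s,y)$ it follows that
$$sv+y(\ell+e^s-1)\ge sp(1-e^{-y})+yw\ge s(1-e^{-y})(p+w).\tag{4.1}$$
Hence $\Psi(v,\ell)\ge1+p+w$.

For the converse, let $y(s)>0$ solve $e^s(e^y-1-y)=v$. This is a continuous function of $s\ge0$. The inequalities
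$$h(e^s,1)\le\ell,\qquad s(1-e^{-y(s)})\le y(s)$$
are strict at $s=0$, and the first fails for large $s$. Take the least $s>0$ at which one of them is an equality. Put $y=y(s)$, $x=e^s$, $p=e^{s+y}$ and $w=\ell-h(x,1)$. Then $h(x,p)=v$, and the first inequality in (4.1) is an equality. So is the second, because either $w=0$ or $s(1-e^{-y})=y$. ∎

The next lemma is the main step of the upper bound. For admissible $(s,y)$ and $g\in L_\mu$ put
$$\beta=\frac y{s+y},\qquad\lambda=(1-\beta)(1-e^{-y}),\qquad\lambda^*=\lambda+\beta(e^s-1),$$
$$\Delta_g(f)=\lambda H(f_0,f)^2-\lambda^*H(g,f)^2.$$

**Lemma 2.** *For every probability measure $\nu$ on $\mathbb F$, the mixture $\bar f=\int f\,\nu(df)$ satisfies*
$$\int\bar f^{\,\beta}f_0^{1-\beta}d\mu\le1-\int\Delta_g\,d\nu.\tag{4.2}$$
*Consequently, for each $B\subset\mathbb F$, the process $M_n=\big(\int_BR_ne^{n\Delta_g/\beta}d\Pi\big)^\beta$ is a supermartingale.*

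*Proof.* We claim that for $a\ge0$ and $0\le m\le z$,
$$\beta z^2+(1-\beta)a^2-z^{2\beta}a^{2-2\beta}\ge\lambda(a^2+z^2-2am)-\lambda^*(z^2-m^2).\tag{4.3}$$
The right side is convex in $m$, so it suffices to check $m=0$ and $m=z$.

Since $s\beta=y(1-\beta)$, the weighted arithmetic–geometric mean inequality gives
$$z^{2\beta}a^{2-2\beta}\le\beta e^sz^2+(1-\beta)e^{-y}a^2.$$
This is (4.3) for $m=0$.

For $m=z$ the right side is $\lambda(a-z)^2$, and admissibility gives $\lambda\le\min(\beta,1-\beta)$. If $\beta\le1/2$, then $z^{2\beta}a^{2-2\beta}\le2\beta az+(1-2\beta)a^2$, so the left side is at least $\beta(a-z)^2$. The case $\beta\ge1/2$ is symmetric. (This endpoint is the comparison in Zhang (2006, Proposition 3.1).) The claim follows.

Apply (4.3) pointwise with $a=\sqrt{f_0}$, $z=\sqrt{\bar f}$ and $m=\int\sqrt f\,\nu(df)$. Then
$$a^2+z^2-2am=\int(\sqrt f-\sqrt{f_0})^2\nu(df),\qquad z^2-m^2\le\int(\sqrt f-\sqrt g)^2\nu(df).$$
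Integration with respect to $\mu$ gives (4.2).

If $M_n=0$, then $M_{n+1}=0$. Otherwise let $\nu(df)=W^{-1}1_BR_ne^{(n+1)\Delta_g/\beta}\,\Pi(df)$, where $W$ is the normalizing constant. By (4.2) and Jensen's inequality,
$$E(M_{n+1}\mid X_1,\dots,X_n)=W^\beta\!\int\bar f^{\,\beta}f_0^{1-\beta}d\mu\le W^\beta e^{-\int\Delta_gd\nu}\le W^\beta\Big(\int e^{-\Delta_g/\beta}d\nu\Big)^\beta=M_n.\qquad∎$$

**Lemma 3.** *Let $v,\ell\ge0$ and $r>\Psi(v,\ell)^{1/2}$. There is $\theta=\theta(v,\ell,r)>0$ with the following property. If $T,\delta,\pi>0$, $\Pi(\mathcal D)\le\pi$, and $\mathcal D$ is covered by at most $e^{vT}$ balls of radius $\delta$, then*
$$P\Big(\int_{\mathcal D\cap A_{r\sqrt{T/n}}}R_n\,d\Pi>\pi e^{-\ell T}\ \text{ for some }1\le n\le T/\delta^2\Big)\le e^{-\theta T}.$$

*Proof.* By (2.1) there is an admissible pair for which
$$\theta:=\lambda r^2-\lambda^*-(1-\beta)v-\beta\ell>0.$$
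Partition $\mathcal D$ into at most $e^{vT}$ sets $B_j$, each contained in a ball of radius $\delta$ with centre $g_j$. Let $S_n$ be the sum of the corresponding supermartingales of Lemma 2. By concavity,
$$S_0=\sum_j\Pi(B_j)^\beta\le\pi^\beta e^{(1-\beta)vT}.$$
If $n\le T/\delta^2$ and $f\in B_j\cap A_{r\sqrt{T/n}}$, then $n\Delta_{g_j}(f)\ge(\lambda r^2-\lambda^*)T$. Subadditivity of $z\mapsto z^\beta$ gives
$$\Big(\int_{\mathcal D\cap A_{r\sqrt{T/n}}}R_n\,d\Pi\Big)^\beta\le e^{-(\lambda r^2-\lambda^*)T}S_n.$$
Ville's inequality for $S_n$ gives the assertion. ∎

Write $T_n=n\varepsilon_n^2$ and $\tilde T_n=n\tilde\varepsilon_n^2$. For the denominator we combine the Jensen argument of Ghosal et al. (2000, Lemma 8.1) with a maximal inequality.

**Lemma 4.** *If $\tilde T_n\to\infty$ and (3) holds, then $\liminf_n\tilde T_n^{-1}\log\int R_n\,d\Pi\ge-L$ almost surely.*

*Proof.* Fix $q>1$. For large $j$, let $m$ be the largest element of the finite block $\{n:q^j\le\tilde T_n<q^{j+1}\}$, if this block is nonempty. Let $B$ be the set in (3) at index $m$, and put
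$$Z_i=\Pi(B)^{-1}\int_B\log\frac{f_0(X_i)}{f(X_i)}\,\Pi(df).$$
Then $0\le EZ_i\le\kappa\tilde\varepsilon_m^2$ and $EZ_i^2\le c_0\tilde\varepsilon_m^2$. Kolmogorov's inequality gives
$$P\Big(\max_{n\le m}\sum_{i\le n}(Z_i-EZ_i)>(q-1)\tilde T_m\Big)\le\frac{c_0}{(q-1)^2q^j}.$$
These bounds are summable in $j$. By the Borel–Cantelli lemma and Jensen's inequality, almost surely, for all large $j$ and all $n$ in the $j$th block,
$$\log\int R_n\,d\Pi\ge-c_3\tilde T_m-\sum_{i\le n}Z_i\ge-(L+q-1)\tilde T_m\ge-q(L+q-1)\tilde T_n.$$
Let $q\downarrow1$ along a sequence. ∎

*Proof of Theorem 1.* By continuity of $\rho_u$, it suffices to prove (2.4). Choose $r'$ with $\rho_u(b)<r'<r$. Fix $\eta\in(0,b)$ and $q>1$ with $r'\sqrt q\le r$. By uniform continuity there is an integer $k$ such that, with $t_i=ib/k$,
$$r'^2>\Psi\big(u(t_i)+1/k,\ b-t_{i-1}\big),\qquad1\le i\le k.$$

Let $m$ be large. By (1), for $1\le i\le k$ there is a union $U_i$ of at most $e^{(u(t_i)+1/k)T_m}$ balls of radius $\varepsilon_m$ with $\Pi(\mathcal G_m\setminus U_i)\le e^{-t_iT_m}$. Put $U_0=\emptyset$ and $\mathcal D_i=(\mathcal G_m\cap U_i)\setminus U_{i-1}$, so that $\Pi(\mathcal D_i)\le e^{-t_{i-1}T_m}$. Since $r'>1$, for every $n\le m$ we have
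$$A_{r'\sqrt{T_m/n}}\subset\mathcal D_1\cup\dots\cup\mathcal D_k\cup(\mathcal G_m\setminus U_k)\cup(A_{\varepsilon_m}\setminus\mathcal G_m).$$

Apply Lemma 3 to each $\mathcal D_i$, with $T=T_m$, $\delta=\varepsilon_m$, $\pi=e^{-t_{i-1}T_m}$ and $\ell=b-t_{i-1}$. Apply Ville's inequality to the last two sets, at the levels $e^{-(b-\eta)T_m}$ and $e^{-c\tilde T_m}$ respectively. We obtain
$$\max_{n\le m}\int_{A_{r'\sqrt{T_m/n}}}R_n\,d\Pi\le(k+2)e^{-(b-\eta)\tilde T_m}\tag{4.4}$$
outside an event of probability at most $(k+1)e^{-\theta T_m}+a_m$. Here $\theta>0$ does not depend on $m$, and $a_m$ is the $m$th term of the series in (2).

Partition the large integers into the finite blocks
$$I_{ij}=\{n:\ q^i\le T_n<q^{i+1},\ q^j\le\tilde T_n<q^{j+1}\},\qquad0\le j\le i.$$
Use (4.4) at the largest element $m$ of each nonempty block. The exceptional probabilities are summable, because
$$\sum_i(i+1)e^{-\theta q^i}+\sum_ma_m<\infty.$$
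For $n$ in the block of $m$ we have $r'\sqrt{T_m/n}\le r\varepsilon_n$ and $\tilde T_m\ge\tilde T_n/q$. Hence, almost surely, for all large $n$,
$$\int_{A_{r\varepsilon_n}}R_n\,d\Pi\le(k+2)e^{-(b-\eta)\tilde T_n/q}.$$
Combine this with Lemma 4, and let $\eta\downarrow0$ and $q\downarrow1$. ∎

*Proof of Theorem 2.* Fix $n$. For a centre $g=(g_1,\dots,g_n)$ put $\Delta_i(f)=\lambda H(f_{0,i},f_i)^2-\lambda^*H(g_i,f_i)^2$. The conditional computation in Lemma 2, with (4.2) applied to the next coordinate, shows that
$$\Big(\int_B\prod_{i\le j}\frac{f_i(X_i)}{f_{0,i}(X_i)}\,e^{\Delta_i(f)/\beta}\ \Pi(df)\Big)^\beta,\qquad0\le j\le n,$$
is a supermartingale. The sum $\sum_{i\le n}\Delta_i$ equals $n\Delta_g$ for the averaged distance. Thus the bound of Lemma 3 holds at the terminal time $n$.

The decomposition leading to (4.4), used only at $n=m$, now gives
$$\int_{A_{r\varepsilon_n}}R_n\,d\Pi\le(k+2)e^{-(b-\eta)\tilde T_n}$$
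with probability tending to one. Define $Z_i$ coordinatewise as in Lemma 4, with $m=n$. Their sum has mean at most $\kappa\tilde T_n$ and variance at most $c_0\tilde T_n$. By the Jensen and Chebyshev inequalities, $\int R_n\,d\Pi\ge e^{-(L+\eta)\tilde T_n}$ with probability tending to one. Since $\eta$ is arbitrary, both assertions follow. ∎

We now construct a mixture that attains (2.3). Its members are nearly singular to $f_0$ on a region of true mass $p\varepsilon^2$, and for one choice of the region only about $xn\varepsilon^2$ observations fall there.

**Lemma 5.** *Let $f_0=1$ on $[0,1]$, let $v,\ell,\eta>0$, and let $0<r<\Psi(v,\ell)^{1/2}$. There are $C,\theta>0$ such that, whenever $\varepsilon\le1/C$ and $T=n\varepsilon^2\ge C$, some probability measure $\nu$ on at most $e^{CT}$ densities has the following properties.*

*(i) Every density in its support satisfies $r\varepsilon\le H(f_0,f)\le C\varepsilon$.*

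*(ii) Its support splits into at most $e^{vT}$ classes of equal mass, each contained in a ball of radius $\varepsilon$.*

*(iii) $P\big(\int R_n\,d\nu<e^{-(\ell+\eta)T}\big)\le Ce^{-\theta T}$.*

*Proof.* Take the maximizer $(x,p,w)$ of Lemma 1, and an integer $Q\ge2$ with
$$1+p+w-4\sqrt{p/Q}>r^2.$$
A large constant $a$ and a large integer $D$ will be fixed below, independently of $n$ and $\varepsilon$. Put
$$k=\lfloor e^{va}\rfloor,\qquad m=\lfloor T/a\rfloor,\qquad\sigma=ma/n.$$
Asymptotic notation refers to $\varepsilon\to0$ and $T\to\infty$. In particular, $\sigma\le\varepsilon^2$ and $\sigma\sim\varepsilon^2$.

Place $mk$ disjoint intervals of length $pa/n$ in $[0,1/2]$, arranged in $m$ groups of $k$. They fit because their total length is $kp\sigma\to0$. Cut each interval into $D$ equal *cells*, and each cell into $Q$ equal *pieces*.

Choose one interval from each group and call the union $S$, so that $|S|=p\sigma$. Then choose one piece from each cell of $S$ and call the union $S'$. With $I=[1-n^{-3},1]$, define
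$$f=\begin{cases}p^{-1}\{Q^{-1}+(Q-1)1_{S'}\}&\text{on }S,\\ z+w\sigma n^31_I&\text{off }S,\end{cases}\qquad z=\frac{1-(1+w)\sigma}{1-p\sigma}.$$
Then $\int_Sf=\sigma$ and $\int f=1$. Let $\nu$ be the law of $f$ when all choices are uniform and independent. It has $k^mQ^{mD}=e^{O(T)}$ atoms.

For (i), note that $\int_S\sqrt f\le2\sigma\sqrt{p/Q}$ and $n^{-3}=o(\sigma)$. Integrating $(\sqrt f-1)^2$ over $S\cup I$ gives
$$H(f_0,f)^2\ge\big(p+1-4\sqrt{p/Q}+w+o(1)\big)\sigma\ge r^2\varepsilon^2.$$
Also $H(f_0,f)^2\le\int|f-1|=O(\sigma)$.

For (ii), classify the densities by $S$. There are $k^m\le e^{vT}$ classes. Within a class the densities agree off $S$, and the average $\tau>0$ of $\sqrt f$ over $S$ does not depend on $S'$. Take the centre equal to $f$ off $S$ and to $\tau^2$ on $S$. Its squared distance from every member is $\sigma-\tau^2|S|<\varepsilon^2$.

For (iii), let $N_j$ be the least number of observations in an interval of group $j$. Let $N_j'$ count the observations in group $j$ that share their cell with another observation. Put
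$$Y=\sum_{j=1}^m(N_j\log p+N_j'\log Q).$$
Consider the class whose set $S$ consists of a least occupied interval from each group. The average likelihood over this class factorizes over the cells of $S$. An empty cell contributes $1$, a cell with one observation contributes $1/p$, and a cell with $i\ge2$ observations contributes at least $(pQ)^{-i}$. Off $S$ we have $f\ge z$. Therefore
$$\int R_n\,d\nu\ge e^{-vT}\,z^{\,n-\sum_jN_j}\,e^{-Y}.\tag{4.5}$$

We claim that $a$ and $D$ can be chosen so that, for some $\theta>0$,
$$P\big(Y>(x\log p+\eta/2)T\big)\le3e^{-\theta T}.\tag{4.6}$$
First let the sample size be an independent Poisson variable with mean $n$. The $m$ summands of $Y$ are then i.i.d., with a law that does not depend on $n$ or $\varepsilon$. They have all exponential moments, since each is bounded by a multiple of a Poisson variable.

Let $x<x'<p$, and let $\pi_a$ be the probability that a Poisson variable with mean $pa$ is at most $x'a$. As $a\to\infty$, Stirling's formula gives $\pi_a\ge e^{-a(h(x',p)+o(1))}$. Since $h(x',p)<v$, we have $k\pi_a\to\infty$. On the event $N_j>x'a$, the other $k-1$ counts all exceed $x'a$, and $N_j$ is at most the first count. Hence
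$$EN_j\le x'a+pa(1-\pi_a)^{k-1}.$$
Thus $\limsup_{a\to\infty}EN_j/a\le x$. Summing the second factorial moments of the cell counts also gives $EN_j'\le k(pa)^2/D$.

Choose first $a$ and then $D$ so that each summand of $Y$ has mean strictly less than $(x\log p+\eta/2)a$. Chernoff's inequality bounds the probability in (4.6) by $e^{-\theta T}$ for the Poisson sample. The statistic $Y$ cannot decrease when observations are added. For large $n$ the Poisson sample size is at least $n$ with probability at least $1/3$. This proves (4.6).

Outside the event in (4.6) we have $\sum_jN_j=O(T)=o(n)$. Moreover, $\log z=(p-1-w)\sigma+O(\sigma^2)$. By (4.5),
$$T^{-1}\log\int R_n\,d\nu\ge-v+p-1-w-x\log p-\eta/2-o(1)=-\ell-\eta/2-o(1).$$
The equality uses $v=h(x,p)$ and $\ell=h(x,1)+w$. ∎

*Proof of Theorem 3.* Since the true distribution is non-atomic, there is a measurable map $U$ such that $U(X_1)$ is uniform on $[0,1]$. The map $f\mapsto(f\circ U)f_0$ preserves $H$, $H_*$, $K$, $V$ and likelihood ratios. We may therefore assume that $f_0=1$ on $[0,1]$.

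By continuity choose $t\in(0,b)$, $v\in(0,u(t))$ and $\ell\in(0,b-t)$ with $r^2<\Psi(v,\ell)$. Choose $\eta\in(0,\kappa)$ with $t+\ell+3\eta\le b$, and put $\kappa'=\kappa-\eta$. For given $n$ and $\varepsilon$, let $\nu$ be as in Lemma 5, and let
$$g=e^{-\kappa'\varepsilon^2}+(1-e^{-\kappa'\varepsilon^2})\,n^31_I.$$
For small $\varepsilon$ and large $T=n\varepsilon^2$,
$$\begin{gathered}K(f_0,g)\le\kappa'\varepsilon^2,\qquad V(f_0,g)\le\kappa'^2\varepsilon^4+9n^{-3}\log^2n\le c_0\varepsilon^2,\\3H_*(f_0,g)^2\le2(e^{\kappa'\varepsilon^2/2}-1)\le\kappa\varepsilon^2,\qquad\kappa'\varepsilon^2/2\le H(f_0,g)^2\le\kappa'\varepsilon^2.\end{gathered}\tag{4.7}$$
No observation falls in $I$, except with probability at most $n^{-2}$. Hence, outside an event of probability at most $n^{-2}+Ce^{-\theta T}$,
$$e^{-c_3T}R_n(g)=e^{-(L-\eta)T},\qquad e^{-tT}\int R_n\,d\nu\ge e^{-(b-2\eta)T}.\tag{4.8}$$
Fix a density $f_*\ne f_0$. Below, $\mathcal G_n$ is the set of atoms of the prior, and $[f]$ denotes the unit mass at $f$.

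(a) Take $\varepsilon=\varepsilon_n$ and
$$\Pi=e^{-c_3T}[g]+e^{-tT}\nu+(1-e^{-c_3T}-e^{-tT})[f_*].$$
Condition (3) follows from (4.7). At a level $t'\le t$, two balls suffice in (1). At a level $t'>t$, at most $2+e^{vT}$ are needed, and $v<u(t')$. Thus (1) holds. For large $n$, the only atom that can lie outside $A_{r\varepsilon_n}$ is $g$. By (4.8), $\Omega_n\ge e^{\eta T}$ with probability tending to one.

(b) Let $M$ be a large integer. For $k\ge1$ put $n_k=M^k$, $\delta_k=n_k^{-\gamma}$ and $\tau_k=n_k\delta_k^2$. Let $g_k$ and $\nu_k$ correspond to $(n_k,\delta_k)$. Define
$$\Pi=\sum_{k\ge1}\big(e^{-c_3\tau_k}[g_k]+e^{-t\tau_k}\nu_k\big)+\omega[f_*],\qquad\varepsilon_n^2=\min_{k\ge1}\max(\delta_k^2,\tau_k/n),$$
where $\omega>0$ makes the total mass one. Then $\varepsilon_n$ is nonincreasing, $T_n=n\varepsilon_n^2$ is nondecreasing, and $\varepsilon_{n_k}=\delta_k$. In particular, $\varepsilon_n\asymp n^{-\gamma}$.

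Let $j=j(n)$ attain the minimum. Then $\varepsilon_n\ge\delta_j$, $T_n\ge\tau_j$ and $j\to\infty$. By (4.7), the atom $g_j$ gives (3).

We next check (1). Fix $\xi\in(0,u(0))$. If $M$ is large, all atoms with index $k>j$ lie in the ball of radius $\delta_j$ around $f_0$. Cover $f_*$, $g_1,\dots,g_j$ and the atoms of $\nu_1,\dots,\nu_{j-1}$ individually. For large $M$ and $j$, all atoms other than those of $\nu_j$ are then covered by at most
$$j+2+je^{C\tau_{j-1}}\le e^{\xi\tau_j}$$
balls of radius $\varepsilon_n$.

Let $t'>0$. If $t'T_n\le t\tau_j$, the remaining atoms may be left uncovered. Otherwise they need at most $e^{v\tau_j}$ more balls, and
$$v\tau_j\le u(t)\min(1,t'/t)\,T_n\le u(t')\,T_n,$$
because $u$ is nonnegative, nondecreasing and concave. This proves (1).

Now take $n=n_k$. For large $M$ and $k$, the set $A_{r\delta_k}$ contains $f_*$, all atoms with index less than $k$, and the atoms of $\nu_k$. The components with index greater than $k$ have total mass at most $e^{-(L+1)\tau_k}$. By Markov's inequality they contribute at most $e^{-L\tau_k}$ to $\int R_{n_k}d\Pi$, except with probability at most $e^{-\tau_k}$. Together with (4.8), this gives
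$$P\big(\Omega_{n_k}<\tfrac12e^{\eta\tau_k}\big)\le n_k^{-2}+Ce^{-\theta\tau_k}+e^{-\tau_k}.$$
By the Borel–Cantelli lemma, $\Omega_{n_k}\to\infty$ almost surely.

(c) In (b) take $\xi<c_1$. Use the covering just described, removing from the classes of $\nu_j$ any atoms already covered. By Lemma 5(ii),
$$e^{J(\varepsilon_n,\mathcal G_n,\alpha)}\le e^{\xi\tau_j}+e^{((1-\alpha)v-\alpha t)\tau_j}.$$
For the prior in (a), the corresponding bound is $2+e^{((1-\alpha)v-\alpha t)T}$. Since $v<u(t)$, we have $(1-\alpha)v-\alpha t<c_1$. This proves the entropy assertion.

In (b), $T_n\asymp n^{1-2\gamma}$ and $\Pi(\mathcal G_n)=1$, so all three series in (X) converge. If $\kappa=3$, then (4.7) gives $H_*(f_0,g_j)\le\delta_j\le\varepsilon_n$, which yields the prior mass condition in (X). ∎
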